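# Three nearly identical circuits per subtask can force exponentially long evolutionary paths in a model of brain lateralization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Redundant neural circuits buy reliability at a metabolic price. Seoane's model of this tradeoff tells us when a task made of $K$ subtasks is best served by lateralized or by bilateral circuits. We ask how quickly selection can get there, if each step switches one circuit on or off and must raise utility, and if costs may differ between subtasks. With two circuits per subtask, some local optimum is always within $O(K^2)$ steps, although exponentially long paths can also exist. With exactly identical copies, every path that starts lateralized and preserves the task is direct. Both guarantees are lost with three copies that differ by arbitrarily little. We construct models in which the only path from a given lateralized configuration to a local optimum has $\Omega(2^{K/3})$ steps. It ends at the fully redundant configuration, whose utility is exponentially larger than that of any earlier point on the path. These are finely tuned worst cases. They show that two copies, or exact symmetry, is as far as such guarantees can extend.

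## I. Introduction

A brain that keeps two copies of a circuit can survive the failure of one, but it must feed and coordinate both. Seoane [1,2] turned this tradeoff into a minimal model. A complex task succeeds when all of its subtasks do, and a subtask succeeds when at least one of its engaged circuits does. Utility is the probability of success minus the costs. By comparing optima under different conditions, he identified pressures toward lateralization and also toward recovering lost redundancy. Since entire brain pathways may be duplicated in evolution [3], he proposed extending the model to more than two copies [1].

Comparing optima does not tell us whether selection can move from one to the other in reasonable time. Are short paths guaranteed by the form of the model? Does it matter that there are two hemispheres, or that they mirror each other exactly?

In general fitness landscapes, every uphill path from a given point can be exponentially long [4,5]. The simplest known examples are chains of gadgets, each wired to its neighbors by purpose-built interactions [6–8]; Kaznatcheev and Volgering obtain one of pathwidth three [8]. Closer to our setting, Cohen et al. [9] study small gadgets that communicate through one shared Boolean variable. Some uphill paths are then exponentially long, but a short one always exists. Landscapes generated by a convex or concave function of an additive trait also have strong accessibility properties [10,11]. A recent review notes that few general bounds connect epistasis to path length [12].

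Seoane's model offers no wiring to design. Each subtask feels all the others through one number, the probability that they all succeed, and its global optimum is easy to compute. We show that it can nevertheless force exponentially long paths, and we find the smallest number of copies for which this happens. Our construction borrows recursive doubling from Klee and Minty [13]. From [6–8] it borrows the idea of making each level wait until the previous one has finished. The new ingredient is a way of doing both through a single product of reliabilities.

Sec. II A sets up the model. Sec. II B treats identical copies and pairs of copies. Sec. II C gives the main result, for three copies. The longer proofs are in the appendices.

## II. Results

### A. Configurations and adaptive walks

Subtask $i\in\{1,\dots,K\}$ has $n_i$ circuits. Circuit $u$ fails independently with probability $\varepsilon_{iu}\in(0,1)$ and has running cost $c_{iu}>0$. A *configuration* $X$ specifies the set $X_i$ of engaged circuits in each subtask. Normalizing the benefit to one, its utility is

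$$
\rho(X)=\prod_{i=1}^K p_i(X_i)-\sum_{i=1}^K C_i(X_i), \tag{1}
$$

where

$$
p_i(S)=1-\prod_{u\in S}\varepsilon_{iu},\qquad C_i(S)=\sum_{u\in S}c_{iu}+\hat c_i(S).
$$

The coordination cost $\hat c_i(S)$ is zero for $|S|\le1$, positive otherwise, and nondecreasing in $S$. It is *pairwise* if it is a sum of positive costs over the pairs in $S$. With $n_i=2$ and equal parameters, Eq. (1) is the model of strictly emergent phenotypes in [1], with each subtask configured separately. We write $12$ for $\{1,2\}$, and so on.

A configuration is *viable* if no $X_i$ is empty, *lateralized* if all $|X_i|=1$, and *fully redundant* if every circuit is engaged. A model is *$\delta$-symmetric* if, within each subtask, permuting the circuits changes each error rate, running cost and coordination cost by a factor of at most $1+\delta$. Different subtasks may have different costs.

The optima of Eq. (1) are simple. If each circuit is engaged independently with its own probability, expected utility is affine in each probability. Graded engagement therefore never beats the best configuration, in line with [1]. Moreover, on viable configurations $\rho=e^s-t$, where $(s,t)=\sum_i(\ln p_i,C_i)$. This convex function attains its maximum at a vertex of a Minkowski sum of $K$ polygons. For $n_i\le3$, that leaves at most $7K$ viable candidates.

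A *mutation* switches one circuit on (an *addition*) or off (a *removal*). It is *beneficial* if it strictly raises $\rho$. An *adaptive walk* is a sequence of beneficial mutations, and a *peak* is a configuration that has none. Put $\Lambda_i=\prod_{j\ne i}p_j(X_j)$. The addition $S\to S'$ in subtask $i$ is beneficial exactly when

$$
\Lambda_i>\frac{C_i(S')-C_i(S)}{p_i(S')-p_i(S)}. \tag{2}
$$

The removal $S'\to S$ is beneficial under the opposite strict inequality.

### B. Paths with identical copies and with two copies

Exact symmetry rules out detours, by a standard monotonicity argument (compare [11,14]).

**Proposition 1.** *In a $0$-symmetric model, an adaptive walk that starts lateralized and stays viable consists only of additions. It therefore has at most $\sum_i(n_i-1)$ steps.*

*Proof.* Suppose the first removal takes subtask $i$ from $\ell+1$ circuits to $\ell\ge1$. An earlier step took it from $\ell$ to $\ell+1$, and $\Lambda_i$ has not decreased since. By symmetry the two steps have the same threshold in Eq. (2), a contradiction. ∎

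The slightest asymmetry between two hemispheres permits very long detours. No amount of asymmetry makes them compulsory.

**Theorem 2.** *Suppose that every subtask has two circuits.*

*(a) From every configuration, some adaptive walk reaches a peak in at most $21K(K+1)$ steps. This holds even for arbitrary real tables $C_i$ and arbitrary nonnegative tables $p_i$ that strictly increase under inclusion.*

*(b) If a viable adaptive walk leads from $X$ to the fully redundant configuration, then so does one of at most $K$ steps.*

*(c) For all $\varepsilon\in(0,1)$, $\delta>0$ and $m\ge1$, there is a $\delta$-symmetric model with $K=3m+1$ and all error rates within $\delta$ of $\varepsilon$, in which some viable adaptive walk from a lateralized configuration to the fully redundant one has at least $2^m$ steps.*

The proof is in App. A. Part (a) covers partial credit for failed subtasks. It also covers circuits that keep earning the benefit of their simpler ancestral tasks, as in [1], since that benefit can be absorbed into $C_i$.

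### C. Paths with three copies

**Theorem 3.** *Fix $\varepsilon\in(0,1)$. There is a constant $\kappa>0$ such that, for every $\delta>0$ and every sufficiently large $K$, some $\delta$-symmetric model with three circuits per subtask and all error rates within $\delta$ of $\varepsilon$ has the following properties.*

*(i) There is a lateralized configuration of positive utility from which exactly one adaptive walk leads to a peak. This walk stays viable, ends at the fully redundant configuration, and has at least $\kappa\,2^{K/3}$ steps.*

*(ii) The fully redundant configuration is the unique global optimum. Its utility is at least $\kappa(1+\varepsilon)^K$ times that of every earlier configuration on the walk.*

Only one beneficial mutation is available at each step, so the bound holds for every rule of choosing among beneficial mutations. By (ii), settling for an approximate optimum does not help.

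Three copies cannot be reduced to two, by Theorem 2, and $\delta$ cannot be zero, by Proposition 1. The growth rate is optimal up to the constant in the exponent, since there are only $8^K$ configurations.

The long walk does not depend on a special cost for coordinating three circuits at once.

**Theorem 4.** *For every $\delta>0$ and $m\ge1$, there is a $\delta$-symmetric model with pairwise coordination costs and $K=5m+5$ subtasks, each with two or three circuits, in which (i) holds with at least $2^m$ steps. Here the error rates of different subtasks need not be close.*

The mechanism is as follows. We first price identical copies so that the best configurations form a flat ridge from lateralization to full redundancy (App. B). On this ridge, subtasks gain circuits in a prescribed order. The number of engaged circuits thus acts as a pointer that determines which subtasks can mutate. Small differences between copies then tilt the ridge, and the tilt depends on which copies are in use.

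We surround an inner stretch of the ridge with two subtasks, $P$ and $Q$ (App. C). When the pointer has climbed the stretch, $Q$ hands its job to a slightly less reliable copy. This reverses the tilt and undoes the climb. At the bottom, $P$ exchanges one of its two engaged copies for a slightly more reliable one. This restores the tilt, and the climb is repeated. Third copies allow $P$ and $Q$ to be reset whenever an outer level sends the pointer back through them, so each level of nesting doubles the walk.

## III. Discussion

Extending the model of [1] to more copies keeps its optima simple but removes the guarantee of short paths. For viable walks from a lateralized configuration to the fully redundant one, when such walks exist, the worst cases are:

| Circuits per subtask | Shortest walk | Longest walk |
|---|---|---|
| $n$ identical copies | $(n-1)K$ | $(n-1)K$ |
| two, nearly identical or arbitrary | $K$ | $2^{\Theta(K)}$ |
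| three, nearly identical or arbitrary | $2^{\Theta(K)}$ | $2^{\Theta(K)}$ |

With three copies, a map of optima can indicate an enormous advantage for redundancy, no fitness valley need intervene, and the transition can still take exponentially many steps. Treating nearly equal circuits as equal barely changes any utility, yet it turns this walk into a flat ridge.

Our results do not say that real brains behave this way. The costs are finely tuned and vary over an exponential range across subtasks. All gains before the last step are tiny, so drift in a finite population could override them. The lower bounds concern single-circuit mutations, and they do not cover a mutation that swaps two circuits at once. They also concern the recovery of redundancy, rather than its loss from a fully redundant ancestor. Path lengths under drift, or with randomly drawn parameters, remain open.

## Appendix A: Walks with two copies

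### Proof of Theorem 2(a)

For a given subtask, let $u_\Lambda(S)=\Lambda p_i(S)-C_i(S)$. By Eq. (2), the values of $\Lambda$ at which $S$ has no beneficial mutation form an interval $I(S)$. To *relax* a subtask is to apply beneficial mutations to it until none remains. This takes at most three steps and does not change its $\Lambda_i$.

A *round* has three stages:

1. Relax every subtask once.
2. While some subtask has a beneficial addition, relax it.
3. While some subtask has a beneficial removal, relax it.

After stage 1, each subtask rests in a state with a nonempty interval. A relaxation in stage 2 occurs at a value of $\Lambda_i$ that lies above the old state's interval and inside the new one. The upper endpoint therefore strictly increases, so each subtask is relaxed at most three times in this stage. The same holds in stage 3, using lower endpoints. A round has at most $21K$ steps.

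Call a relaxation in stage 3 an *inversion* if it raises $p_i$. After an inversion we start a new round. Until one occurs, no $\Lambda_j$ increases during stage 3, so no addition is beneficial between relaxations. A round without an inversion thus ends at a peak.

An inversion must start at a singleton $S$, pass through $\emptyset$, and reach the other singleton $S'$. At the current value $\Lambda$,

$$
u_\Lambda(S')>u_\Lambda(\emptyset)>u_\Lambda(S)\ge u_\Lambda(12).
$$

The relaxation therefore stops at $S'$, and $p_i(S')>p_i(S)$.

We claim that whenever a mutation into $S$ is beneficial at some $\Lambda'$, so is the mutation from the same state into $S'$. For $\Lambda'\ge\Lambda$, this follows from $u_{\Lambda'}(S')>u_{\Lambda'}(S)$. For $\Lambda'<\Lambda$, the mutation $\emptyset\to S$ is not beneficial, while $12\to S'$ is.

We may therefore avoid $S$ from then on. An inversion visits both singletons, so this subtask never has another. There are at most $K+1$ rounds. ∎

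### Proof of Theorem 2(b)

In a viable walk, a subtask that starts at a singleton stays there until it first becomes bilateral. Perform only these first additions, in their original order. At each one, every other subtask is either bilateral or in the same state as in the original walk. Hence $\Lambda_i$ is at least as large as it was, and the addition is still beneficial. ∎

### Proof of Theorem 2(c)

We work with thresholds on $\ln\Lambda_i$. The two thresholds between viable states of a couple can be assigned arbitrarily, because the increments $c_{i1}+\hat c_i$ and $c_{i2}+\hat c_i$ can be any positive numbers. Take $\hat c_i$ to be half the smaller increment. A set of couples is *in field $y$* if $y$ is added to each $\ln\Lambda_i$.

Fix a small $d_0>0$ and put $d_k=2^kd_0$. We build a set of $3k+1$ couples with two walks:

- a forward walk of at least $2^k$ steps in field $0$, starting lateralized;
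- a return walk in field $-d_k$, from the end of the forward walk to its start.

For $k=0$, take one symmetric couple with error rate $\varepsilon$ and threshold $-d_0/2$.

Given level $k$, put $d=d_k$ and add three couples $Q,U,W$. The couples $U$ and $W$ are symmetric, with $\varepsilon_U=\varepsilon$ and $\ln(1+\varepsilon_W)=\ln(1+\varepsilon)+d$. Making $W$ bilateral thus adds $d$ more to the log reliability than making $U$ bilateral. In $Q$, circuit 1 has error rate $\varepsilon$, and $\ln p_Q(2)=\ln p_Q(1)-d$. Shift all old thresholds by a common constant so that the old couples feel field $0$ when $(Q,U,W)=(1,12,1)$ and $y=0$.

Starting from $(Q,U,W)=(1,1,1)$, the new forward walk is:

1. $U:1\to12$, then the old forward walk.
2. $Q:1\to12\to2$, then the old return walk.
3. $U:12\to1$ and $W:1\to12$, then the old forward walk.
4. $Q:2\to12$.

The new return walk, in field $-2d$, is $Q:12\to1$, then the old return walk, then $W:12\to1$.

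The old walks are run in fields $0,-d,0,-d$, as required. Each of the four new transitions is used once as an addition and once as a removal. In each case, $\ln\Lambda_i+y$ is larger by exactly $d$ at the addition. Placing the threshold halfway makes both steps beneficial. This completes the induction.

At the end of the level-$m$ forward walk, only the couples $U$ are lateralized. When each of them last became bilateral, all the other couples $U$ were lateralized. Its $\Lambda_i$ is now at least as large as it was then, so we can make them all bilateral in turn.

Finally, as $d_0\to0$, all error rates tend to $\varepsilon$ and the ratio of the two cost increments of each $Q$ tends to one. The model is $\delta$-symmetric for small $d_0$. ∎

## Appendix B: A flat ridge and its perturbations

Start with identical copies of error rate $e_i$ in subtask $i$, where $n_i\in\{2,3\}$. The passage from one to two engaged circuits is the subtask's first *gate*, and the passage from two to three is its second. List all $N$ gates in an order that puts each first gate before the corresponding second gate.

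Passing gate $j$ multiplies the success probability by a fixed factor $\lambda_j>1$. Define

$$
V_0=\prod_i(1-e_i),\qquad V_j=V_0\lambda_1\cdots\lambda_j,\qquad \Delta_j=V_j-V_{j-1}.
$$

In the *base model*, a single circuit of subtask $i$ costs $c_i>0$, with $\sum_ic_i<V_0$. Passing gate $j$ adds the price $\Delta_j$ to the cost. (These are marginal contributions, as in Shapley's treatment of convex games [15].)

A viable configuration is *on the ridge, at position $j$*, if it has passed exactly the gates $1,\dots,j$.

**Lemma 5.** *In the base model, all ridge configurations have utility $\rho_0=V_0-\sum_ic_i>0$. Every other configuration has strictly smaller utility.*

*Proof.* Nonviable configurations have utility at most zero. If a viable configuration has passed the set $J$ of gates, its success probability is

$$
V(J)=V_0+\sum_{j\in J}(\lambda_j-1)\,V(J\cap\{1,\dots,j-1\})\le V_0+\sum_{j\in J}\Delta_j .
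$$

Equality holds exactly when $J$ is an initial segment. The cost is $\sum_ic_i+\sum_{j\in J}\Delta_j$. ∎

Now set $\varepsilon_{iu}=e_i(1-\eta\gamma_{iu})$, and subtract $\eta f_i(S)$ from the cost of each nonempty state $S$. Here $\eta>0$ is small, and $\gamma$ and $f$ are to be chosen. Define

$$
r_i(S)=\alpha_{|S|}\sum_{u\in S}\gamma_{iu},\qquad \alpha_\ell=\frac{e_i^\ell}{1-e_i^\ell}.
$$

Then $p_i(S)=(1-e_i^{|S|})\,(1+\eta r_i(S)+O(\eta^2))$. At position $j$ of the ridge,

$$
\rho=\rho_0+\eta\Phi+O(\eta^2),\qquad \Phi=V_j\sum_ir_i(X_i)+\sum_if_i(X_i). \tag{3}
$$

A mutation that stays on the ridge crosses one of the two gates adjacent to the current position. Consider an addition $S\to S'$ in subtask $i$ across gate $j$, and write $G_V(S)=Vr_i(S)+f_i(S)$. The addition changes $\Phi$ by $\Delta_j\,(h-\theta(S,S'))$, where

$$
h=\sum_{i'\ne i}r_{i'}(X_{i'}),\qquad
\theta(S,S')=\frac{G_{V_{j-1}}(S)-G_{V_j}(S')}{\Delta_j}. \tag{4}
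$$

We call $h$ the *field* and $\theta$ the *threshold*. The addition raises $\Phi$ if $h>\theta$, and the reverse removal raises it if $h<\theta$.

We use two freedoms in choosing $f_i$. First, thresholds can be prescribed arbitrarily along any simple path of states, by solving Eq. (4) successively. Second, a state can be *forbidden* by making its $f_i$ so negative that every move into it under consideration lowers $\Phi$.

A *plain* subtask has $\gamma=0$ and forbids all nonempty states other than $1$, $12$ and, if it has three circuits, $123$. It contributes nothing to any field. Each of its gates has one freely chosen threshold.

## Appendix C: Doubling the walk

We define nested blocks of subtasks, each occupying consecutive gates. The block $\mathcal B_0$ consists of plain subtasks whose factors $\lambda_j$ have product at least $7$. The block $\mathcal B_{k+1}$ has the gate list

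$$
s^-,\quad P_1,\quad \mathcal B_k,\quad Q_1,\quad s^+,\quad Q_2,\quad P_2. \tag{5}
$$

Here $P$ and $Q$ are new three-circuit subtasks, with gates $P_1,P_2$ and $Q_1,Q_2$. The single gate $s^-$ and the nonempty string of gates $s^+$ together make up all the gates of some new plain subtasks. Fix the complete list $\mathcal B_m$ and all base error rates, and hence all $V_j$.

The *external field* $y$ on a block is the sum of $r_i(X_i)$ over the subtasks outside it. A path of ridge moves within the block is *forced* if each of its steps strictly raises $\Phi$, while every other ridge move within the block, from any configuration on the path including the last, strictly lowers $\Phi$.

**Lemma 6.** *One can choose $\gamma$, $f$ and numbers $d_k>0$ so that the following holds for all $k\le m$. Let $a_k$ be the configuration of $\mathcal B_k$ with every subtask in state $1$, and let $t_k$ be its fully redundant configuration.*

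- *(U) For $y=0$, there is a forced path from $a_k$ to $t_k$ with at least $2^k$ steps.*
- *(D) For $y=-d_k$, there is a forced path from $t_k$ to $a_k$.*

*Each path visits the two extreme positions of the block only at its endpoints.*

*Proof.* For $k=0$, take $d_0=1$ and all thresholds equal to $-1/2$.

For the inductive step, put $d=d_k$. On the paths below, $\mathcal B_k$ is in state $a_k$ whenever a new gate to its left is adjacent to the current position. It is in state $t_k$ whenever a new gate to its right is adjacent. Its contribution to the field at each new gate is therefore a constant, which we subtract from both fields and thresholds at that gate.

**Reliabilities.** Put

$$
x=\frac{e_Pd}{2},\qquad w=\frac{(1+e_P)d}{4},\qquad D=d_{k+1}=2d+x .
$$

For $P$, choose $\alpha_2(\gamma_1,\gamma_2,\gamma_3)=(x/2,\,-x/2,\,d+x/2)$. Since $\alpha_1/\alpha_2=(1+e_P)/e_P$, we obtain

$$
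r_P(1)=w,\quad r_P(2)=-w,\quad r_P(12)=0,\quad r_P(23)=d,\quad r_P(13)=d+x .
$$

For $Q$, choose $\alpha_1(\gamma_1,\gamma_2,\gamma_3)=(0,-d,0)$. Then

$$
r_Q(1)=r_Q(13)=0,\quad r_Q(2)=-d,\quad r_Q(12)=-\sigma,\quad r_Q(123)=-\tau,
$$

where $\sigma=de_Q/(1+e_Q)\in(0,d)$ and $\tau=d\alpha_3/\alpha_1$. Forbid state $3$ in $P$, and states $3$ and $23$ in $Q$.

**Plain gates and first gates.** Give $s^-$ the threshold $-5d/4-w$, and give every gate in $s^+$ the threshold $0$.

The allowed transitions at $P_1$ form the path $13,1,12,2,23$, so we may set

$$
\theta_P(1,13)=\tfrac d2,\qquad \theta_P(2,12)=-\tfrac d2,\qquad \theta_P(1,12)=\theta_P(2,23)=-\tfrac{3d}2. \tag{6}
$$

Those at $Q_1$ form the path $13,1,12,2$. With $\mu\in(0,d)$ to be fixed shortly, set

$$
\theta_Q(1,13)=\mu,\qquad \theta_Q(1,12)=-\mu,\qquad \theta_Q(2,12)=\tfrac d2. \tag{7}
$$

**Second gates.** For either subtask, let $\Delta$ be the price of its first gate. Let $V$ be the value of $V_j$ just after that gate, and $V'>V$ the value just before its second gate. We show that $13$ has the strictly largest $G_{V'}$ among the allowed pairs.

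For $Q$, Eqs. (4) and (7) give $G_V(12)-G_V(13)=2\mu\Delta$. Hence

$$
G_{V'}(13)-G_{V'}(12)=(V'-V)\sigma-2\mu\Delta .
$$

Fix $\mu$ small enough to make this positive.

For $P$, Eqs. (4) and (6) give $G_V(12)-G_V(13)=2d\Delta$ and $G_V(23)-G_V(12)=d\Delta$. Hence

$$
\begin{aligned}
G_{V'}(13)-G_{V'}(23)&=(V'-V)\,x-3d\Delta,\\
G_{V'}(13)-G_{V'}(12)&=(V'-V)(d+x)-2d\Delta .
\end{aligned}
$$

The gates of $\mathcal B_0$ lie between $P_1$ and $P_2$, so $V'\ge7V$. Also $\Delta=e_PV/(1+e_P)<e_PV$. Thus $(V'-V)x\ge3de_PV>3d\Delta$, and both differences are positive.

By Eq. (4), $\theta(13,123)$ is therefore the strictly largest allowed threshold at each second gate. Changing $f(123)$ shifts all thresholds at that gate equally, so we can arrange

$$
\begin{gathered}
\theta_Q(12,123)<-d<\theta_Q(13,123)<d,\\
\max\{\theta_P(12,123),\,\theta_P(23,123)\}<-D-\tau<\theta_P(13,123)<-\tau .
\end{gathered} \tag{8}
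$$

**The paths.** The field is $y+r_Q$ at a gate of $P$, and $y+r_P$ at a gate of $Q$. At $s^\pm$ it is $y+r_P+r_Q$, which is also the external field on $\mathcal B_k$.

The tables give the fields at the new gates to the left and right of each position. In rows marked $\mathcal B_k$, these gates are $P_1$ and $Q_1$. Each can be crossed only from the corresponding extreme position of $\mathcal B_k$.

For $y=0$:

| Position | $P$ | $Q$ | Left field | Right field | Moves |
|---|---|---|---|---|---|
| before $s^-$ | 1 | 1 | – | $w$ | up through $s^-$ |
| between $s^-,P_1$ | 1 | 1 | $w$ | $0$ | $P\to12$ |
| $\mathcal B_k$ | 12 | 1 | $0$ | $0$ | (U), then $Q\to12$ |
| between $Q_1,s^+$ | 12 | 12 | $0$ | $-\sigma$ | $Q\to2$ |
| $\mathcal B_k$ | 12 | 2 | $-d$ | $0$ | (D), then $P\to2$ |
| between $s^-,P_1$ | 2 | 2 | $-d-w$ | $-d$ | $P\to23$ |
| $\mathcal B_k$ | 23 | 2 | $-d$ | $d$ | (U), then $Q\to12$ |
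| between $Q_1,s^+$ | 23 | 12 | $d$ | $d-\sigma$ | up through $s^+$ |
| between $s^+,Q_2$ | 23 | 12 | $d-\sigma$ | $d$ | $Q\to123$ |
| between $Q_2,P_2$ | 23 | 123 | $d$ | $-\tau$ | $P\to123$ |
| after $P_2$ | 123 | 123 | $-\tau$ | – | none |

For $y=-D$, using $-D+w=-3d/2-w$:

| Position | $P$ | $Q$ | Left field | Right field | Moves |
|---|---|---|---|---|---|
| after $P_2$ | 123 | 123 | $-D-\tau$ | – | $P\to13$ |
| between $Q_2,P_2$ | 13 | 123 | $-d$ | $-D-\tau$ | $Q\to13$ |
| between $s^+,Q_2$ | 13 | 13 | $-d$ | $-d$ | down through $s^+$ |
| between $Q_1,s^+$ | 13 | 13 | $-d$ | $-d$ | $Q\to1$ |
| $\mathcal B_k$ | 13 | 1 | $-D$ | $-d$ | (D), then $P\to1$ |
| between $s^-,P_1$ | 1 | 1 | $-3d/2-w$ | $-D$ | down through $s^-$ |
| before $s^-$ | 1 | 1 | – | $-3d/2-w$ | none |

In the four rows marked $\mathcal B_k$, the external fields on that block are exactly $0,-d,0,-d$. The inductive hypothesis therefore forces the indicated inner paths.

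For the new gates, compare each listed field with Eqs. (6)–(8) or with the threshold of the plain gate. Every listed move strictly raises $\Phi$. Every other available move either enters a forbidden state or has its field strictly on the wrong side of its threshold. Both paths are thus forced.

The tables also show that the extreme positions occur only at the endpoints. The new path (U) contains two copies of the old one, so it has at least $2^{k+1}$ steps. ∎

## Appendix D: Completing the three-copy constructions

There are finitely many configurations, and the inequalities in Lemmas 5 and 6 are strict. For small enough $\eta$, every mutation that leaves the ridge lowers $\rho$. By Eq. (3), every ridge mutation from a configuration on the path (U) of $\mathcal B_m$ changes $\rho$ with the same sign as $\Phi$. That path is therefore the only adaptive walk from $a_m$ to a peak. It remains to choose the base parameters.

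### Proof of Theorem 3

Give every subtask three circuits and $e_i=\varepsilon$. At each level, let $s^-$ and $s^+$ be the two gates of one plain subtask, so that each level adds three subtasks. Choose $k_0$ with $(1+\varepsilon+\varepsilon^2)^{k_0}\ge7$. Take $m=\lfloor(K-k_0)/3\rfloor\ge1$ and put the remaining $K-3m$ subtasks in $\mathcal B_0$. The path (U) has at least $2^m\ge2^{(K-k_0-2)/3}$ steps.

To obtain (ii), lower the base price of the last gate by

$$
g=\tfrac12\,\Delta_N\,(1-1/\lambda_{\min}),\qquad \lambda_{\min}=\min_j\lambda_j=1+\frac{\varepsilon^2}{1+\varepsilon}.
$$

The fully redundant configuration now has base utility $\rho_0+g$. Consider any other viable configuration whose gate set $J$ contains $N$. It has $V(J\setminus\{N\})\le V_{N-1}/\lambda_{\min}$. Applying Lemma 5 to $J\setminus\{N\}$, its base utility is at most

$$
\rho_0+(\lambda_N-1)\frac{V_{N-1}}{\lambda_{\min}}-\Delta_N+g=\rho_0-g .
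$$

Nonviable configurations still have utility at most zero. All configurations off the ridge thus remain strictly below $\rho_0$.

The path (U) reaches position $N-1$ only just before its last step. The discount makes that step more beneficial and changes no other comparison of signs along the path. This gives (i).

For small $\eta$, the endpoint is the unique global optimum and has utility at least $g$. Every earlier configuration has utility in $(0,V_0)$. The ratio $g/V_N$ is a positive constant depending only on $\varepsilon$, and $V_N/V_0=(1+\varepsilon+\varepsilon^2)^K$. This gives (ii).

Finally, choose all $c_i$ equal to some $c>0$ smaller than $V_0/K$ and than every gate price. Define $c_{iu}=C_i(\{u\})$ and $\hat c_i(S)=C_i(S)-\sum_{u\in S}c_{iu}$. At $\eta=0$, running costs are positive, the coordination cost of a pair is positive, and that of the triple is larger. For small $\eta$ these inequalities persist, the model is $\delta$-symmetric, and all error rates are within $\delta$ of $\varepsilon$. ∎

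### Proof of Theorem 4

Let every plain subtask be a couple with $e_i=1/2$, so that its gate has $\lambda=3/2$. Use five couples for $\mathcal B_0$, since $(3/2)^5>7$. At each level use one couple for $s^-$ and two for $s^+$. Then $K=5m+5$.

For a three-circuit subtask, let $\Gamma_i$ be the product of the factors $\lambda_j$ strictly between its two gates. The ratio of its second price to its first is

$$
\Gamma_i\,\frac{e_i^2-e_i^3}{e_i-e_i^2}=e_i\Gamma_i .
$$

For $Q$ we have $\Gamma_i=9/4$. For $P$ we have $\Gamma_i\ge7$, and $\Gamma_i$ depends only on the inner block, on $s^+$, and on the $Q$ of the same level. Working outward, we can therefore set $e_i=(2-\xi)/\Gamma_i\le8/9$ for any $\xi\in(0,1)$.

If a subtask's first price is $\Delta$, give each of its circuits the running cost $\xi\Delta$ and each pair the coordination cost $(1-\xi)\Delta$. The first gate then costs $\Delta$ and the second, if present, costs $(2-\xi)\Delta$, as required. Moreover $\sum_ic_i\le\xi$ and $V_0\ge9^{-K}$, so Lemma 5 applies when $\xi<9^{-K}$.

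The perturbation preserves the pairwise form. Given $f_i$ on the seven nonempty subsets of three circuits, choose its value at $\emptyset$ so that the cubic coefficient of its multilinear expansion vanishes. Then $f_i$ is a constant plus single-circuit and pair terms. Dropping the constant changes no comparison between viable configurations. For small $\eta$, all running and pair costs stay positive and the model is $\delta$-symmetric. The path (U) has at least $2^m$ steps. ∎
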